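\documentclass[9pt,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{{\bf Proof.}}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Semilinear Reaction-Diffusion PDEs That No Linear Time-Invariant Output Feedback Globally Stabilizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies whether linear controllers suffice for the global output feedback stabilization of semilinear reaction-diffusion PDEs. The plant is $z_t=z_{xx}+f(z)$ on the unit interval, with Dirichlet control at the right end and Dirichlet measurement at the insulated left end. We give explicit globally Lipschitz functions $f$, independent of time and space, for which no finite-dimensional linear time-invariant controller achieves global asymptotic stability. The controller may have any order and may be designed with exact knowledge of $f$. Each such controller that stabilizes the origin locally produces exponentially growing trajectories. These functions are not differentiable at zero; a real-analytic variant rules out global exponential stability. The examples can be confined to a sector of size $e^{-\kappa\sqrt q}$, up to a constant factor, around any large enough slope $q$. This size is optimal up to the value of the constant $\kappa>0$.
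\end{abstract}

\section{Introduction}

Finite-dimensional observer-based controllers stabilize linear 1-D reaction-diffusion PDEs whatever their degree of instability~\cite{sakawa,katz2020,lp2022}. Lhachemi and Prieur~\cite{lp} showed that these linear controllers also stabilize semilinear plants globally, provided the nonlinearity lies in a small enough sector. Restrictions on the size of the nonlinearity also appear in small-gain~\cite{kk}, Lyapunov~\cite{karafyllis}, nonlinear observer~\cite{katz2022}, and $H_\infty$~\cite{sf} designs. The admissible size grows with the controller order in the computations of~\cite{lp}, and it is proved to be nondecreasing for the design of~\cite{sf}. It is natural to ask whether a better linear design could remove the restriction.

Three facts suggest that it could. First, globally Lipschitz semilinear heat equations are globally null controllable~\cite{fi}. Second, a single linear controller can stabilize all the linear plants of an arbitrarily large sector (Proposition~\ref{prop} below). Third, the standard finite difference approximations of the plant are lower triangular systems with linear growth. Each of them is therefore globally stabilized by a linear output feedback, for any Lipschitz constant~\cite{qian}. For the PDE, a design for arbitrary Lipschitz constants is reported in~\cite{liu}, but it uses a nonlinear observer and a number of interior sensors that grows with the constant.

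The closest negative result is due to Karafyllis and Krstic~\cite[Thm.~3.3]{kk}. They showed that static linear boundary feedback cannot make the gain from a distributed disturbance to the state arbitrarily small. This limits small-gain designs, but does not exhibit a reaction term that linear feedback fails to stabilize. In finite dimension, obstructions are known for output feedback under superlinear growth~\cite{mpd} and for linear feedback applied to sets of uncertain plants~\cite{shakouri}.

This paper answers the question in the negative, for a right Dirichlet control and a left Dirichlet measurement at an insulated end. Define $g(0)=0$ and
\begin{equation}\label{eq:g}
g(z)=z\sin^2\sqrt{\ln(1+z^{-2})}+\frac{z^2}{1+|z|}\big(2+\cos\ln|z|\big).
\end{equation}
We prove that, for $q$ large and $e^{-\kappa\sqrt q}\le\eta\le1$, no finite-dimensional linear time-invariant (LTI) controller makes
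$$z_t=z_{xx}+qz+\eta g(z)$$
globally asymptotically stable. Hence the smallness requirement of~\cite{lp} cannot be removed within this class of controllers, even when the nonlinearity is known, local, and autonomous. To our knowledge, no such example was available.

The proof shows that any controller that stabilizes the linear plants of the sector must amplify a certain frequency band of the measurement by an exponentially large factor. The nonlinearity closes a second loop through this band. It generates an oscillation near the sensor and rectifies the amplified oscillation near the actuator.

The paper proceeds as follows. Section~\ref{sec:prelim} collects notation and properties of the closed-loop system. Section~\ref{sec:core} contains the main instability result. Section~\ref{sec:examples} deduces the examples. Section~\ref{sec:sharp} describes what linear controllers do achieve, and Section~\ref{sec:conclusion} concludes.

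\section{Notation and properties of the closed-loop system}\label{sec:prelim}

\subsection{Notation}

We write $\C_+=\{s:\re s>0\}$ and use the principal square root. For $a\in\R$ we define the entire function
$$c_a(s)=\cosh\sqrt{s-a}.$$
The norm of $L^2(\R)$ is $\|\cdot\|_2$, and $\hat\psi(\nu)=\int_\R e^{-i\nu\tau}\psi(\tau)\,\mathrm{d}\tau$. The letter $C$ denotes positive absolute constants. The letter $M$ denotes constants that may depend on the plant and the controller. Both may change from line to line. A function $f:\R\to\R$ is \emph{admissible} if it is globally Lipschitz and $f(0)=0$.

\subsection{Properties of the closed-loop system}\label{sec:wp}

For an admissible $f$, the plant is
\begin{subequations}\label{eq:plant}
\begin{align}
&z_t(t,x)=z_{xx}(t,x)+f(z(t,x)),\quad x\in(0,1),\\
&z_x(t,0)=0,\quad z(t,1)=u(t),\quad y(t)=z(t,0).
\end{align}
\end{subequations}
It is the boundary control configuration of~\cite{lp} with unit diffusion, $\theta_1=\pi/2$, and $\theta_2=0$. A \emph{linear controller} is a real system
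\begin{equation}\label{eq:ctrl}
\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy
\end{equation}
of any order $n\ge0$. Its transfer function is $\K(s)=C_c(sI-A_c)^{-1}B_c+D_c$. The controllers of~\cite{lp} have this form.

The state is $X=(z,\xi)\in\mathcal H=L^2(0,1)\times\R^n$, with norm $\|\cdot\|$. We set $\A_a(z,\xi)=(z''+az,\,A_c\xi+B_cz(0))$ on the dense domain
$$\mathcal D=\{(z,\xi)\in H^2\times\R^n: z'(0)=0,\ z(1)=C_c\xi+D_cz(0)\}.$$
Consider $(s-\A_0)(z,\xi)=(w,\zeta)$ with $\|(w,\zeta)\|=1$, $|\arg s|\le3\pi/4$, and $|s|$ large. Then $z=z^\circ+u\cosh(\sqrt s\,x)/c_0(s)$, where $z^\circ$ solves the same differential equation with $(z^\circ)'(0)=z^\circ(1)=0$, and
$$(1-\K/c_0)u=\K z^\circ(0)+C_c(sI-A_c)^{-1}\zeta .$$
We have $\|z^\circ\|_{L^2}=O(|s|^{-1})$, $z^\circ(0)=O(|s|^{-3/4})$, and $\|\cosh(\sqrt s\,\cdot)/c_0\|_{L^2}=O(|s|^{-1/4})$. Hence $\|(z,\xi)\|=O(|s|^{-1})$, and each $\A_a$ generates a compact analytic semigroup. The spectrum of $\A_a$ is the zero set of $\det(sI-A_c)(c_a-\K)$. For a minimal realization, it is the zero set of $c_a-\K$.

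By~\cite[Ch.~4 and 6]{pazy}, the closed loop has a unique global mild solution for each $X(0)\in\mathcal H$. The solution is classical for $t>0$, and up to $t=0$ if $X(0)\in\mathcal D$. It satisfies
\begin{equation}\label{eq:smooth}
\|z(t,\cdot)\|_{H^1}\le Mt^{-1/2}\|X(0)\|,\qquad 0<t\le1 .
\end{equation}
Stability is always understood in $\mathcal H$. By \eqref{eq:smooth}, an $H^1$ decay estimate as in~\cite{lp} implies global exponential stability in $\mathcal H$.

For $\rho>0$ let $f_\rho(z)=f(\rho z)/\rho$. Since the controller is linear, $X$ is a trajectory for $f$ if and only if $X/\rho$ is a trajectory for $f_\rho$. Suppose that $f_{\rho_j}\to\bar f$ pointwise, hence locally uniformly. Then Duhamel's formula, \eqref{eq:smooth}, and Gronwall's lemma show that the flows for $f_{\rho_j}$ converge to the flow for $\bar f$, uniformly on bounded time intervals and bounded subsets of $\mathcal H$.

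\section{Controllers that stabilize a sector of linear plants}\label{sec:core}

\subsection{Problem setting}

Let $q>0$ and $0<\eta\le1$. If the controller stabilizes every linear plant $f(z)=az$ with $a\in[q,q+\eta]$, then
\begin{equation}\label{eq:A}
c_a(s)\ne\K(s),\qquad\forall a\in[q,q+\eta],\quad\forall s\in\C_+ .
\end{equation}
We call \eqref{eq:A} the \emph{Aizerman condition}. It allows $\K$ to have poles in $\C_+$. We apply such a controller to a plant whose behavior at infinity involves
$$h(z)=|z|\,(2+\cos\ln|z|),\qquad h(0)=0 .$$
This function is $4$-Lipschitz and satisfies $|z|\le h(z)\le3|z|$.

\subsection{Frequency-domain estimate of the controller}

We first show that, on some long vertical segment, the controller gain matches the inverse of the plant gain up to a polynomial factor. The proof combines the omitted-value view of robustness~\cite{tannenbaum}, the sensitivity constraints due to unstable poles~\cite{fl}, and an averaging argument in the spirit of Cartan's lemma.

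\begin{lemma}\label{lem:ctrl}
There exist absolute constants $\kappa,q_0>0$ and $C_0\ge1$ with the following property. Let $q\ge q_0$ and $e^{-\kappa\sqrt q}\le\eta\le1$, and assume \eqref{eq:A}. Then there exists $\sigma\ge100q$ such that, with $P=(\sigma/\eta)^{C_0}$,
\begin{equation}\label{eq:match}
\frac1P\le\left|\frac{\K(\sigma+i\omega)}{c_q(\sigma+i\omega)}\right|\le P,\qquad|\omega|\le\frac32\sigma .
\end{equation}
\end{lemma}

\begin{pf}
Let $L=\K/c_q$, $S=c_q/(c_q-\K)$, and $T=S-1=LS$. By \eqref{eq:A}, the functions $S$, $T$, and
$$\Psi(s)=\int_q^{q+\eta}\frac{\partial_ac_a(s)}{c_a(s)-\K(s)}\,\mathrm{d}a$$
are holomorphic in $\C_+$. Moreover,
$$W:=e^\Psi-1=\frac{c_{q+\eta}-c_q}{c_q-\K}=dS,\qquad d:=\frac{c_{q+\eta}}{c_q}-1 .$$
Since $\partial_a\ln c_a=-\tanh(\sqrt{s-a})/(2\sqrt{s-a})$, for large $q_0$ we have
\begin{equation}\label{eq:d}
\frac{\eta}{3|s|^{1/2}}\le|d(s)|\le\frac{\eta}{|s|^{1/2}},\qquad\re s\ge50q .
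\end{equation}

\emph{Step 1: a bound on $W$.} Let $s\in\C_+$ be neither real nor a pole of $\K$. We have
$$\partial_ac_a(s)=-\frac12\prod_{j\ge1}\Big(1+\frac{s-a}{\pi^2j^2}\Big).$$
As $a$ runs over $[q,q+\eta]$, the argument of the $j$th factor varies by the angle under which the interval $[q,q+\eta]-\pi^2j^2$ is seen from $s$. These intervals are disjoint, so the angles add up to less than $\pi$. Hence there is $\theta$ such that $\re(e^{i\theta}\partial_ac_a(s))>0$ for all $a\in[q,q+\eta]$. The curve $a\mapsto e^{i\theta}(c_a(s)-\K(s))$ thus meets the imaginary axis at most once, and its argument changes by at most $2\pi$.

By continuity, $|\im\Psi|\le2\pi$ on all of $\C_+$. The gradient estimate for bounded harmonic functions gives $|\Psi'(s)|\le C/\re s$.

Now let $\rho\ge100q$ satisfy $|L(\rho)|\le1/2$. Then $2/3\le|S(\rho)|\le2$, so $|W(\rho)|\le1$ by \eqref{eq:d}. Integrating $\Psi'$ from $\rho$, we get
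\begin{equation}\label{eq:W}
|W|\le C\quad\text{on }\rho D_0\cup\rho D,
\end{equation}
where $D_0=\{|s-1|<0.999\}$ and $D=\{|s-50|<49.5\}$.

\emph{Step 2: a crossover point.} At $s=q-\pi^2j^2$, $j\ge0$, we have $c_q=(-1)^j$ and $|c_{q+\eta}|<1$. So $c_{q+\eta}-c_q$ changes sign between consecutive such points. For large $q$, the function $W$ therefore has at least $\sqrt q/5$ zeros in $[q/2,q]$. If $|L(100q)|\le1/2$, then \eqref{eq:d}, \eqref{eq:W}, and Jensen's formula on $100qD_0$ give
$$\frac{\eta}{45\sqrt q}\le|W(100q)|\le C\Big(\frac{0.995}{0.999}\Big)^{\sqrt q/5}.$$
This is false for $\kappa$ small and $q_0$ large. Since $L(s)\to0$ as $s\to+\infty$, there is $\rho>100q$ with $|L(\rho)|=1/2$.

\emph{Step 3: choice of the segment.} Let $\Gamma=\rho/\eta$. By \eqref{eq:d} and \eqref{eq:W}, we have $|S|,|T|\le\Gamma$ on $\rho D$ for large $q_0$. Also $|(ST)(\rho)|\ge2/9$. Thus
$$U(s)=-\ln\big|(ST)(\rho s)/\Gamma^2\big|$$
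is nonnegative on $D$, and $U(1)\le C\ln\Gamma$. By the Poisson--Jensen formula, $U$ is the sum of a nonnegative harmonic function and of finitely many Green functions $G_D(\cdot,\zeta)$ of $D$. Each term $V$ of this sum satisfies
$$\int_1^2\sup_{|\omega|\le3}V(x+i\omega)\,\mathrm{d}x\le C\,V(1).$$
Indeed, the rectangle $[1,2]+i[-3,3]$ lies in $D'=\{|s-50|<49.25\}$. If $V$ is harmonic in $D'$, the bound follows from Harnack's inequality. Otherwise $V=G_D(\cdot,\zeta)$ with $\zeta\in D'$. Then $V(1)\ge1/C$ and $V(x+i\omega)\le\ln(99/|x-\re\zeta|)$, which again gives the bound.

Summing, we find $\sigma\in[\rho,2\rho]$ such that $|ST|\ge\Gamma^{-C}$ on $\sigma+i[-3\rho,3\rho]$. As $L=ST/S^2$ and $1/L=ST/T^2$, this gives \eqref{eq:match}.
\end{pf}

\subsection{Instability result}

\begin{theorem}\label{thm:core}
There exist absolute constants $\kappa,q_0>0$ with the following property. Let $q\ge q_0$, $e^{-\kappa\sqrt q}\le\eta\le1$, and $b\in[0,q]$. Let $f$ be admissible with
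\begin{equation}\label{eq:H}
B:=\eta^{-1}\sup_{z\in\R}|f(z)-bz-\eta h(z)|<\infty .
\end{equation}
Let \eqref{eq:ctrl} be any linear controller satisfying \eqref{eq:A}. Let $z_*\ge0$ be a nonzero smooth function with support in $(3/4,1)$. Then, for all large enough $\Lambda>0$, the trajectory of \eqref{eq:plant}--\eqref{eq:ctrl} starting from $(\Lambda z_*,0)$ satisfies
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}\frac1t\ln\|z(t,\cdot)\|_{H^1}\ge100q .
\end{equation}
\end{theorem}

\begin{pf}
Take $\sigma$ and $P$ from Lemma~\ref{lem:ctrl}, and set
$$\ell=\sqrt{\sigma-b},\qquad\beta=\sigma/\ell^2\in[1,1.02],\qquad\mu=\eta/\ell^2 .$$
Then $\ell\ge\sqrt q$, $1/P\le\mu\le\ell^{-2}$, and $\ln P\le C_0(\ln(2\ell^2)+\kappa\ell)$. By decreasing $\kappa$ and increasing $q_0$, we can therefore make
\begin{equation}\label{eq:small}
1/\ell\ \text{ and }\ (\ln P)/\ell\ \text{ as small as we wish,}
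\end{equation}
uniformly in the controller. Assume that \eqref{eq:growth} fails. Then $e^{-\sigma t}\|z(t,\cdot)\|_{H^1}$ decays exponentially, which justifies the transforms below.

\emph{Step 0: rescaling.} For $r\in[0,\ell]$ and $\tau\ge0$, let
$$v(\tau,r)=e^{-\beta\tau}z,\qquad w(\tau,r)=\eta^{-1}e^{-\beta\tau}(f(z)-bz),$$
where $z$ is evaluated at $(\tau/\ell^2,r/\ell)$. Extend $v$ and $w$ by zero for $\tau<0$. Write $v_0=v(0,\cdot)$, $\mathsf y=v(\cdot,0)$, $\mathsf u=v(\cdot,\ell)$, and $Y=\|\mathsf y\|_2$. With $\delta_0$ the Dirac mass at $\tau=0$, we have
\begin{equation}\label{eq:v}
v_\tau=v_{rr}-v+\mu w+v_0\delta_0,\qquad v_r(\cdot,0)=0 .
\end{equation}
With $\chi(\tau)=e^{-\tau}1_{\tau\ge0}$, assumption \eqref{eq:H} gives
\begin{equation}\label{eq:w}
\begin{gathered}
|w-H(\tau,v)|\le B\chi(\tau),\\
H(\tau,v)=|v|\big(2+\cos(\beta\tau+\ln|v|)\big).
\end{gathered}
\end{equation}
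Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,\ell)$. For $\phi\in\mathcal C^2([0,\ell])$ with $\phi(\ell)=0$, equation \eqref{eq:v} yields
\begin{align}
\partial_\tau\langle v,\phi\rangle={}&\langle v,\phi''-\phi\rangle-\phi'(\ell)\mathsf u+\phi'(0)\mathsf y\nonumber\\
&+\mu\langle w,\phi\rangle+\langle v_0,\phi\rangle\delta_0 .\label{eq:weak}
\end{align}

Since $\xi(0)=0$, the Laplace transforms of $u$ and $y$ are related by $\K$ for large $\re s$. By analytic continuation the same holds for $\re s=\sigma$, so $\hat{\mathsf u}(\nu)=\K(\sigma+i\ell^2\nu)\hat{\mathsf y}(\nu)$. We have $0.99\ell^2\le\sigma-q\le\ell^2$ and $\re\sqrt{0.99+0.5i}>1.024$. Hence \eqref{eq:match} gives, for large $\ell$,
\begin{align}
|\hat{\mathsf u}(\nu)|&\le2Pe^{\ell}|\hat{\mathsf y}(\nu)|,&&|\nu|\le\mu,\label{eq:low}\\
|\hat{\mathsf u}(\nu)|&\ge P^{-1}e^{1.02\ell}|\hat{\mathsf y}(\nu)|,&&\nu\in\mathcal I:=[\tfrac12,\tfrac32].\label{eq:band}
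\end{align}
Let $\Pi$ be the Fourier projection onto $\mathcal I$. We derive incompatible upper and lower bounds on $\|\Pi\mathsf y\|_2$.

\emph{Step 1: rectification.} We exploit $H\ge|v|$ through a positive test function, as in Kaplan's method~\cite{kaplan}. Let $k_1$ be the convolution of the Fej\'er kernel $(1-\cos\tau)/(\pi\tau^2)$ with $\frac14e^{-|\tau|/2}$, and let $k(\tau)=\mu k_1(\mu\tau)$. Then $\int k=1$, the function $\hat k$ is supported in $[-\mu,\mu]$, and
\begin{equation}\label{eq:k}
|k'|\le\frac\mu2k,\qquad k(\tau)\ge\frac1{CP(1+\tau^2)} .
\end{equation}
Let $\phi_1(r)=\sinh(\ell-r)$, $E=k*\langle|v|,\phi_1\rangle$, and $m=\langle v_0,\phi_1\rangle$. Convolve \eqref{eq:weak}, for $\phi=\phi_1$, with $k$. The left side is at most $\mu E/2$ by \eqref{eq:k}. By \eqref{eq:w}, we have $k*\langle w,\phi_1\rangle\ge E-Be^\ell k*\chi$. Thus
$$\frac\mu2E+mk\le k*(\cosh(\ell)\,\mathsf y-\mathsf u)+Be^\ell k*\chi .$$
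Both terms on the left are nonnegative. By \eqref{eq:low}, the right side has $L^2$ norm at most $e^\ell(3PY+B)$.

The number $m$ is a positive multiple of $\Lambda$, while $k,\ell,P,B$ do not depend on $\Lambda$. So $Y>\ell B$ as soon as $\Lambda$ is large enough, which we assume from now on. In particular $Y>0$, and
\begin{equation}\label{eq:E}
\|E+mk\|_2\le CP^2e^\ell Y .
\end{equation}

\emph{Step 2: the upper bound.} Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $\mathcal I$. By \eqref{eq:k}, $|\psi|+|\psi'|\le CPk$. Take $\phi(r)=\ell-r$ in \eqref{eq:weak} and convolve with $\psi$. Since $0\le\phi\le\phi_1$, we get
$$|\psi*(\mathsf u-\mathsf y)|\le CP(E+mk)+B\,|\psi|*\chi .$$
Hence $\|\Pi\mathsf u\|_2\le CP^3e^\ell Y$. By \eqref{eq:band},
\begin{equation}\label{eq:upper}
\|\Pi\mathsf y\|_2\le CP^4e^{-0.02\ell}\,Y .
\end{equation}

\emph{Step 3: the profile near the sensor.} For $r<3\ell/4$ we have $v_0=0$. In this region $v$ is a strong solution for all $\tau\in\R$, with $|v_\tau-v_{rr}|\le4|v|+B\chi$. The local maximum estimate for parabolic equations~\cite[Ch.~VII]{lieberman} gives
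$$|v(\tau,\ell/2)|\le C\int_{\tau-1}^\tau\int_{\ell/2-1}^{\ell/2+1}|v|+CB\chi(\tau).$$
By \eqref{eq:k}, the double integral is at most $CPe^{-\ell/2}E(\tau)$. So \eqref{eq:E} yields
\begin{equation}\label{eq:mid}
\|v(\cdot,\ell/2)\|_2\le CP^3e^{\ell/2}Y .
\end{equation}

Let $\lambda=\sqrt{1+i\nu}$. On $[0,\ell/2]$ we have $\hat v_{rr}=\lambda^2\hat v-\mu\hat w$ and $\hat v_r(0)=0$. This gives two representations:
\begin{align}
\hat v(r)&=\cosh(\lambda r)\hat{\mathsf y}-\mu\int_0^r\frac{\sinh\lambda(r-r')}{\lambda}\hat w(r')\,\mathrm{d}r',\label{eq:F1}\\
\hat v(r)&=\frac{\cosh(\lambda r)}{\cosh(\lambda\ell/2)}\hat v(\ell/2)+\mu\int_0^{\ell/2}\!G(r,r')\hat w(r')\,\mathrm{d}r'.\label{eq:F2}
\end{align}
Here $G$ is symmetric and, for $r\le r'$,
$$G(r,r')=\frac{\cosh(\lambda r)\sinh\lambda(\ell/2-r')}{\lambda\cosh(\lambda\ell/2)} .$$
In particular $|G(r,r')|\le Ce^{-|r-r'|\re\lambda}$.

Let $\epsilon\in(0,1/4]$ be an absolute constant, to be fixed in Step~4. No constant $C$ depends on it. Let $\gamma=\re\sqrt{1+i\epsilon}\in(1,1.01)$. By \eqref{eq:small}, we may assume that
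$$P^3e^{-(\gamma-1)\ell/2}\le1/\ell\le\epsilon .$$
Let $\bar y$ be the Fourier projection of $\mathsf y$ onto $[-\epsilon,\epsilon]$, which is real-valued. Let $v^\circ(\cdot,r)$ have Fourier transform $\cosh(\lambda r)\hat{\bar y}$, and set
$$N=\sup_{0\le r\le\ell/2}e^{-\gamma r}\|v(\cdot,r)\|_2<\infty .$$
Then $\|w(\cdot,r)\|_2\le(3N+Y)e^{\gamma r}$. We use \eqref{eq:F1} for $|\nu|\le\epsilon$, where $\re\lambda\le\gamma$. We use \eqref{eq:F2} and \eqref{eq:mid} for $|\nu|>\epsilon$, where $\re\lambda\ge\gamma$. Plancherel's theorem and Minkowski's inequality give
\begin{align*}
e^{-\gamma r}\|(v-v^\circ)(\cdot,r)\|_2&\le C\mu\ell(N+Y)+CP^3e^{-(\gamma-1)\ell/2}Y\\
&\le C\ell^{-1}(N+Y).
\end{align*}
As $\|v^\circ(\cdot,r)\|_2\le e^{\gamma r}Y$, it follows that $N\le2Y$ for large $\ell$. For $|\nu|\le\epsilon$ we also have $|\cosh\lambda r-\cosh r|\le\epsilon re^{\gamma r}$. Therefore, on $[0,\ell/2]$,
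\begin{equation}\label{eq:profile}
\|v(\cdot,r)-\bar y\cosh r\|_2\le C\epsilon(1+r)e^{1.01r}Y .
\end{equation}
Taking $r=0$ shows that $\|\bar y\|_2\ge(1-C\epsilon)Y$.

\emph{Step 4: the lower bound.} Let $\Theta(\tau)=e^{i\beta\tau}|\bar y(\tau)|^{1+i}$. Then
$$H(\tau,\bar y\cosh r)=2|\bar y|\cosh r+\re\big(\Theta\,(\cosh r)^{1+i}\big).$$
The maps $x\mapsto|x|$ and $x\mapsto|x|^{1\pm i}$ are Lipschitz, and $\|\bar y'\|_2\le\epsilon Y$. Hence the parts of $|\bar y|$ and $|\bar y|^{1\pm i}$ at frequencies $|\nu|\ge0.4$ have norm at most $C\epsilon Y$. Since $\beta\in[1,1.02]$, we obtain
$$\|\Pi|\bar y|\|_2+\|\Pi\overline\Theta\|_2\le C\epsilon Y,\qquad\|\Pi\Theta\|_2\ge(1-C\epsilon)Y .$$
The function $H$ is $4$-Lipschitz in $v$, and $B\le\epsilon Y$. So \eqref{eq:w} and \eqref{eq:profile} give
\begin{equation}\label{eq:harm}
\big\|\Pi w(\cdot,r)-\tfrac12(\cosh r)^{1+i}\,\Pi\Theta\big\|_2\le C\epsilon(1+r)e^{1.01r}Y .
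\end{equation}

For $\nu\in\mathcal I$ we have $1.029\le\re\lambda\le1.19$, $0.24\le\im\lambda\le0.64$, and $|\lambda|\le1.35$. By dominated convergence, the function
$$J_\ell(\nu)=\int_0^{\ell/2}G(0,r)(\cosh r)^{1+i}\,\mathrm{d}r$$
converges uniformly on $\mathcal I$, as $\ell\to\infty$, to
$$J(\nu)=\frac{2^{-1-i}}{\lambda}\int_0^\infty e^{-(\lambda-1-i)r}(1+e^{-2r})^{1+i}\,\mathrm{d}r .$$
For $x\ge0$ we have $|(1+x)^{1+i}-1|\le\sqrt2x$. The last integral thus differs from $1/(\lambda-1-i)$ by at most $\sqrt2/2<0.71$. Since $|\lambda-1-i|\le0.8$, we get $|J|\ge(1.25-0.71)/2.7=0.2$. Hence $|J_\ell|\ge1/6$ on $\mathcal I$ for large $\ell$.

We now insert \eqref{eq:mid} and \eqref{eq:harm} into \eqref{eq:F2} at $r=0$. On $\mathcal I$ the main term is $\frac\mu2J_\ell\hat\Theta$, and $|G(0,r)|\le Ce^{-1.029r}$. Therefore
$$\|\Pi\mathsf y\|_2\ge\mu\Big(\frac1{12}-C\epsilon\Big)Y-CP^3e^{-0.01\ell}Y .$$
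Fix $\epsilon$ so that $C\epsilon\le1/24$ in this inequality. Comparing with \eqref{eq:upper}, and using $\mu\ge1/P$ and $Y>0$, we obtain $1\le CP^5e^{-0.01\ell}$. By \eqref{eq:small}, this is false for $\kappa$ small and $q_0$ large.
\end{pf}

\begin{remark}
The real-analytic function $f(z)=qz+\eta(h(\sqrt{1+z^2})-3)$ satisfies \eqref{eq:H} with $b=q$, and its slopes lie in $[q-4\eta,q+4\eta]$. The Aizerman and Kalman conjectures would predict global stability whenever the controller stabilizes all linear plants with these slopes. In the parameter range of Theorem~\ref{thm:core}, the prediction fails for every such controller.
\end{remark}

\section{Plants without a linear global stabilizer}\label{sec:examples}

\subsection{Necessity of the Aizerman condition}

A controller designed for one known $f$ need not satisfy \eqref{eq:A}. We show that it must do so when the slope of $f$ sweeps $[q,q+\eta]$ slowly as $z\to0$. The last step of the proof is a connectedness argument of Wa\.zewski--Conley type~\cite{conley}.

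\begin{lemma}\label{lem:nec}
Let $f$ be admissible and $\eta>0$. Assume that for each $a\in[q,q+\eta]$ there is a sequence $\rho_j\to0$ such that $f_{\rho_j}(z)\to az$ for all $z$. If the origin of \eqref{eq:plant}--\eqref{eq:ctrl} is locally asymptotically stable, then \eqref{eq:A} holds.
\end{lemma}

\begin{pf}
Restricting $\xi$ to the reachable subspace and factoring out its unobservable part preserves $\K$ and local asymptotic stability. So we may assume that the realization is minimal.

\emph{Step 1: only countably many real $a$ give a zero of $c_a-\K$ on $i\R$.} Such a zero $s$ satisfies $a=s-\lambda^2$ with $\cosh\lambda=\K(s)$. The claim is clear if $\K$ is constant. Otherwise, remove from $i\R$ the finitely many points where $\K\in\{1,-1,\infty\}$. They account for countably many $a$. Near each remaining interval, the solutions $\lambda(s)$ form countably many holomorphic branches.

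If the claim fails, then for one branch $s-\lambda(s)^2$ is real at uncountably many points of an interval, hence on all of it. With $\lambda^*(s)=\overline{\lambda(-\bar s)}$, this reads
$$2s=\lambda(s)^2-\lambda^*(s)^2,\qquad\cosh\lambda^*(s)=\K(-s).$$
Continue this identity to infinity along a ray that avoids the points where $\K(\pm s)\in\{1,-1,\infty\}$. Along the ray, $\cosh\lambda$ and $\cosh\lambda^*$ tend to $D_c$. The preimage under $\cosh$ of a small disc has bounded components, so $\lambda$ and $\lambda^*$ stay bounded. This contradicts the identity.

\emph{Step 2.} Suppose that \eqref{eq:A} fails. By Rouch\'e's theorem and Step~1, there is $a\in[q,q+\eta]$ such that $\A_a$ has spectrum in $\C_+$ and none on $i\R$. Write $X=X^+ +X^-$ for the decomposition into unstable and stable parts, and let $\mathcal H^+\neq\{0\}$ be the unstable subspace. Choose $t_0$ such that
$$\|e^{t_0\A_a}X^+\|\ge4\|X^+\|,\qquad\|e^{t_0\A_a}X^-\|\le\tfrac14\|X^-\| .$$
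Let $\mathcal B=\{X:\|X^\pm\|\le1\}$, and let $\Phi$ be the time-$t_0$ map for $f_{\rho_j}$. For large $j$, the set $\mathcal B$ lies in the basin of attraction of the origin, and both parts of $\Phi-e^{t_0\A_a}$ have norm at most $1/4$ on $\mathcal B$.

Let $\mathcal V$ be the set of $X$ in the closed unit ball of $\mathcal H^+$ such that $\|(\Phi^lX)^+\|\le1/2$ for all $l\ge0$. It is closed, contains $0$, and is not the whole ball. If $X\in\mathcal V$, its orbit stays in $\mathcal B$ by induction. Then $4\|(\Phi^lX)^+\|-\frac14\le\frac12$, so $\|(\Phi^lX)^+\|\le3/16$ for all $l$. The orbit also converges to the origin, which is stable. By continuity of $\Phi$, all points of the ball near $X$ belong to $\mathcal V$. So $\mathcal V$ is also relatively open, which contradicts the connectedness of the ball.
\end{pf}

\subsection{Nonstabilizability results}

The function $g$ in \eqref{eq:g} is $7$-Lipschitz and satisfies $|g(z)|\le4|z|$. For the first bound, note that $\vartheta(z)=\sqrt{\ln(1+z^{-2})}$ satisfies $|z\vartheta'(z)|\le1/\vartheta(z)$ and that $|\sin2\vartheta|\le2\vartheta$.

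\begin{theorem}\label{thm:gas}
Let $\kappa,q_0$ be as in Theorem~\ref{thm:core}. Let $q\ge q_0$ and $e^{-\kappa\sqrt q}\le\eta\le1$. Let $f$ be one of the admissible functions
$$f^{(1)}(z)=qz+\eta g(z),\qquad f^{(2)}(z)=q\tanh z+\eta g(z).$$
If a linear controller \eqref{eq:ctrl} makes the origin of the closed loop locally asymptotically stable, then the closed loop has trajectories satisfying \eqref{eq:growth}. In particular, no linear controller \eqref{eq:ctrl}, of any order, achieves global asymptotic stability.
\end{theorem}

\begin{pf}
As $\rho\to0$, we have $\vartheta(\rho)\to\infty$ and $\vartheta(\rho z)-\vartheta(\rho)\to0$ for each $z\ne0$. Given $\alpha\in[0,1]$, choose $\rho_j\to0$ with $\sin^2\vartheta(\rho_j)=\alpha$. Then $f_{\rho_j}(z)\to(q+\eta\alpha)z$. By Lemma~\ref{lem:nec}, condition \eqref{eq:A} holds.

Next, $|g(z)-h(z)|\le|z|\ln(1+z^{-2})+3\le4$. So \eqref{eq:H} holds, with $b=q$ for $f^{(1)}$ and $b=0$ for $f^{(2)}$. Theorem~\ref{thm:core} gives \eqref{eq:growth}. By \eqref{eq:smooth}, these trajectories are unbounded in $\mathcal H$.
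\end{pf}

\begin{remark}
The function $f^{(1)}$ satisfies the sector condition of~\cite{lp} with center $q$ and size $k_f=4\eta$. For $f^{(2)}$ and $\eta\le1/2$, we have $zf^{(2)}(z)\le\frac32z^2+M|z|$. Since $\frac32<\pi^2/4$, all trajectories of this plant with $u=0$ are bounded. Yet every linear controller that stabilizes its origin locally creates unbounded trajectories.
\end{remark}

These two functions are not differentiable at zero. For global exponential stability, the notion used in~\cite{lp}, the nonlinearity can be taken analytic.

\begin{theorem}\label{thm:ges}
Let $q$ and $\eta$ be as in Theorem~\ref{thm:gas}. Let $\varpi(z)=\ln\ln(e+z^2)$ and
$$f^{(3)}(z)=qz+\eta z\sin^2\varpi(z)+\eta\sin^2\!\big(\sqrt2\,\varpi(z)\big)\,h\big(\sqrt{1+z^2}\big).$$
Then $f^{(3)}$ is admissible and real-analytic. For $f=f^{(3)}$, there is no linear controller \eqref{eq:ctrl} and no constant $M$ such that all trajectories satisfy $\|X(t)\|\le M\|X(0)\|$ for all $t\ge0$. In particular, no linear controller \eqref{eq:ctrl} achieves global exponential stability.
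\end{theorem}

\begin{pf}
Analyticity is clear. Admissibility follows from $\varpi(0)=0$ and $\sqrt{1+z^2}\,|\varpi'(z)|\le2$.

Let $\rho_j=e^{2\pi j}$, so that $h_{\rho_j}=h$. For $z\ne0$ we have $\varpi(\rho_jz)-\varpi(\rho_j)\to0$. The sequence $\varpi(\rho_j)$ tends to infinity with steps tending to zero. By Kronecker's theorem, for every $(\alpha_1,\alpha_2)\in[0,1]^2$, a subsequence of $f_{\rho_j}$ converges to
$$(q+\eta\alpha_1)z+\eta\alpha_2h(z).$$
By Section~\ref{sec:wp}, a bound $\|X(t)\|\le M\|X(0)\|$ would pass to all these limits. Taking $\alpha_2=0$ gives \eqref{eq:A}. Taking $(\alpha_1,\alpha_2)=(0,1)$ then contradicts Theorem~\ref{thm:core}.
\end{pf}

\section{Sharpness of the results}\label{sec:sharp}

We finally show that the obstruction is not visible on the linear plants of the sector or near the origin, and that the exponent $\sqrt q$ cannot be improved. The arguments use classical interpolation and small-gain techniques.

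\begin{proposition}\label{prop}
(i) For every $\bar a>0$, some linear controller exponentially stabilizes all the plants $f(z)=az$ with $|a|\le\bar a$. If $\bar a\ge q+\eta$, it makes the origin locally exponentially stable for $f^{(1)}$, $f^{(2)}$, and $f^{(3)}$.

(ii) There is an absolute constant $\kappa'$ such that, for all large $q$, some linear controller achieves global exponential stability for every admissible $f$ with $|f(z)-qz|\le e^{-\kappa'\sqrt q}|z|$.
\end{proposition}

\begin{pf}
On $\overline{\C_+}$ we have $|c_0|\ge1$, and $c_a/c_0\to1$ at infinity, uniformly for bounded $a$. Let $Q_1,Q_2$ be holomorphic in $\C_+$, continuous on $\overline{\C_+}\cup\{\infty\}$, and real on the real axis, with $Q_1(\infty)\neq0$. Suppose that $|c_aQ_1-Q_2|\ge\frac34|c_0|$ for $a$ in a bounded set. Such functions are uniform limits of real polynomials in $(1-s)/(1+s)$. Replacing them by close approximants, we still have
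\begin{equation}\label{eq:bezout}
|c_aQ_1-Q_2|\ge\tfrac12|c_0|\quad\text{on }\overline{\C_+}.
\end{equation}
A minimal realization of $\K=Q_2/Q_1$ then makes $\A_a$ exponentially stable for these $a$.

(i) Take $Q_1=1-e^{-\epsilon s^{2/3}}$ and $Q_2=(Q_1-1)c_0$. Then
$$(c_aQ_1-Q_2)/c_0=1+Q_1(c_a/c_0-1).$$
We have $|Q_1|\le2$, and $Q_1\to0$ locally uniformly as $\epsilon\to0$. So the right side tends to $1$ uniformly for $s\in\overline{\C_+}$ and $|a|\le\bar a$. This gives the controller.

By compactness, there is $t_0$ with $\|e^{t_0\A_a}\|\le1/4$ for all $a\in[q,q+\eta]$. For each of the three functions, every sequence $\rho_j\to0$ has a subsequence along which $f_{\rho_j}(z)\to az$ for some such $a$. By Section~\ref{sec:wp}, the time-$t_0$ map therefore at least halves the norm near the origin.

(ii) We write $\mathcal E$ for any bound of the form $e^{C\sqrt q}$. The zeros $s_1,\dots,s_l$ of $c_q$ in $[-q,q]$ are simple, and $l\le\sqrt q$. Let $R(s)=\prod_j(s-s_j)/(s+3q)$ and
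$$Q_2(s)=-\frac1{2\pi i}\oint_{|\zeta|=2q}\frac{c_0(\zeta)}{R(\zeta)}\,\frac{R(\zeta)-R(s)}{\zeta-s}\,\mathrm{d}\zeta .$$
Then $Q_2(s_j)=-c_0(s_j)$. We have $|R|\ge5^{-l}$ on the contour and $|R'|\le\mathcal E$ for $\re s\ge-2q$. Hence $|Q_2|\le\mathcal E$ for $\re s\ge-2q$.

The function $Q_1=(c_0+Q_2)/c_q$ is holomorphic for $\re s>-q$ and tends to $1$ at infinity. Choose an integer $j$ with $q-\pi^2j^2\in(-q,0]$. On the line $\re s=q-\pi^2j^2$ we have $|c_q|\ge1$, by the product formula for $c_q$. For $|s|\ge2q$ and $\re s\ge-q$ we have $|c_0/c_q|\le3e^{\sqrt q}$. Thus $|Q_1|\le\mathcal E$ on this line, and on $\overline{\C_+}$ by the maximum principle. After rational approximation, \eqref{eq:bezout} holds with $a=q$, and so
$$\Big|\frac1{c_q-\K}\Big|+\Big|\frac{\K}{c_q-\K}\Big|\le\frac{\mathcal E}{|c_0|}\quad\text{on }\overline{\C_+}.$$

Let $(s-\A_q)(z,\xi)=(w,0)$ with $s\in i\R$, and let $\lambda=\sqrt{s-q}$. Away from the poles of $\K$, we have $z(1)=\K z(0)$ and
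$$(c_q-\K)z(0)=\int_0^1\frac{\sinh\lambda(1-x)}{\lambda}w(x)\,\mathrm{d}x .$$
Therefore $|z(0)|+|z(1)|\le\mathcal E\|w\|_{L^2}$. It follows that $\|z\|_{L^2}\le\mathcal E\|w\|_{L^2}$. For $|s|\le2q$ this comes from the Cauchy problem at $x=0$. For $|s|>2q$ it comes from the boundary value problem with datum $z(1)$.

So the $L^2$ gain from $w=f(z)-qz$ to $z$ is at most $\mathcal E$. For $\kappa'$ large, the small-gain theorem gives
$$\sup_{t\ge0}\|X(t)\|^2+\int_0^\infty\|X(t)\|^2\,\mathrm{d}t\le M\|X(0)\|^2 .$$
Applying this from every initial time yields $t\|X(t)\|^2\le M^2\|X(0)\|^2$. Iterating gives global exponential stability.
\end{pf}

\section{Conclusion}\label{sec:conclusion}

We have exhibited known, autonomous, globally Lipschitz reaction terms for which no finite-dimensional LTI controller from the left Dirichlet trace to the right Dirichlet input achieves global asymptotic stability. For the family $qz+\eta g(z)$ with $q$ large, such a controller exists if $4\eta\le e^{-\kappa'\sqrt q}$, and none exists if $e^{-\kappa\sqrt q}\le\eta\le1$. A design for this configuration that covers all globally Lipschitz nonlinearities must therefore leave the class \eqref{eq:ctrl}.

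The constants have not been optimized, and the results do not cover time-varying controllers or other measurements. It also remains open whether global asymptotic stability can be ruled out with a smooth globally Lipschitz $f$.

\end{document}
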